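# Cayley's Problem for a Class of Derivative-Free Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method converges to a zero of any complex quadratic polynomial from almost every starting point. We ask which members of the class of Regmi, Argyros, Shakhno and Yarmola, with real parameters $a,b,c,d,p,q$, converge from almost every starting pair for every monic quadratic with distinct zeros. The equalities $a+b+d+p=2$ and $c+q=0$ are necessary. Under them, we prove such convergence whenever $-1/4\le b+p\le 1$. The proof constructs a finite measure that the iteration expands until it is captured by a zero. Neither end of the interval can be moved: attracting cycles occur for an open dense set of values $b+p<-1/4$, and for values $b+p>1$ arbitrarily close to $1$. Two numerical examples illustrate the results.

**Keywords:** iterative method; divided difference; method with memory; global convergence; Cayley's problem; attracting cycle

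**MSC:** 65H04; 65H05; 37F80; 37N30

## 1. Introduction

A solution of the nonlinear equation
$$F(x)=0 \tag{1}$$
is usually approximated by iteration. The standard choice is Newton's method, and divided differences replace the derivative when it is unavailable. Regmi, Argyros, Shakhno and Yarmola [1] collected many such methods in the class
$$x_{n+1}=x_n-T_n^{-1}F(x_n),\qquad n=0,1,2,\ldots, \tag{2}$$
where
$$T_n=[ax_n+bx_{n-1}+cF(x_n),\ dx_n+px_{n-1}+qF(x_n);F]$$
and $a,b,c,d,p,q$ are real. They studied its local and semi-local convergence in Banach spaces. Both kinds of analysis require good starting points.

**Motivation.** The members of (2) can also be compared by their behavior from arbitrary starting points. The oldest test of this kind is Cayley's problem, in which
$$F(x)=(x-m)^2-D,\qquad m,D\in\mathbb C,\quad D\ne0. \tag{3}$$
We say that a member has the *Cayley property* if, for every polynomial (3), it is well defined and converges to a zero for Lebesgue almost every $(x_{-1},x_0)\in\mathbb C^2$. The classical members behave as follows.

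- **Newton** has the property, by the work of Schröder and Cayley [2,3].
- **Kurchatov** has it, because it coincides with Newton's method on quadratics.
- **Secant** has it, because it reduces to the Fibonacci recurrence. See [4–6] for its dynamics.
- **Steffensen** does not, because an open set of starting points escapes to infinity. See [7].

The positive cases rest on closed formulas for the iterates. Fixed points and dynamical planes of other methods with memory have been examined on quadratics, for example in [8]. However, we know of no theorem on almost everywhere convergence in $\mathbb C^2$ beyond these solvable cases of (2), even for the Secant-like methods of Hernández and Rubio [9]. For other negative results on global convergence, see McMullen [10] on one-point rational methods and [11] on the Weierstrass method. These concern polynomials of higher degree.

**Novelty.** Set $\sigma=-(b+p)$, so that $\sigma=0$ for Newton's method and $\sigma=-1$ for the Secant method. We show that the Cayley property requires $a+b+d+p=2$ and $c+q=0$. Under these equalities, we prove that

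1. the property holds for all $\sigma\in[-1,1/4]$;
2. it fails on an open dense subset of $(1/4,\infty)$;
3. it fails on open intervals that accumulate at $-1$ from the left.

Hence $[-1,1/4]$ is the largest interval containing $0$ on which the property holds. We do not claim that it fails at every point outside this interval.

Section 2 prepares the tools. Convergence is proved in Section 3 and non-convergence in Section 4. Examples and conclusions follow in Sections 5 and 6.

## 2. Auxiliary Map and Weight Function

For the polynomial (3) we have $[u,v;F]=u+v-2m$, also when $u=v$. Therefore
$$T_n=(a+d)x_n+(b+p)x_{n-1}+(c+q)F(x_n)-2m. \tag{4}$$
Write $\Delta_n=x_n-x_{n-1}$. If $a+b+d+p=2$ and $c+q=0$, the method becomes
$$x_{n+1}=x_n-\frac{F(x_n)}{T_n},\qquad T_n=F'(x_n)+\sigma\Delta_n. \tag{5}$$
An affine change of variable turns (5) for any polynomial (3) into (5) for any other. The map $(x_{n-1},x_n)\mapsto(x_n,x_{n+1})$ has Jacobian determinant
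$$J_n=\sigma F(x_n)/T_n^2. \tag{6}$$

In this section, $F(x)=x^2-1$. Given $0<k\le1$ and $0<\theta<1$, define $\Phi(P,Q)=(P_+,Q_+)$ by
$$T=P+kQ,\qquad Q_+=P-\frac{F(P)}{T}=\frac{kPQ+1}{T},\qquad P_+=\theta P+(1-\theta)Q_+. \tag{7}$$
A subscript $+$ always denotes the value at the image point. The Jacobian determinant of $\Phi$ is $J=\theta kF(P)/T^2$. The map is injective where $TF(P)\ne0$, since the image determines first $P$ and then $T$.

**Lemma 1.** *Let $\sigma\in(-1,0)\cup(0,1/4]$. After a real linear change of the coordinates $(x_{n-1},x_n)$, with $P=x_n$, one step of (5) is either a map $\Phi$, or a map $\Phi$ followed by the interchange of the two coordinates.*

**Proof.** If $-1<\sigma<0$, take $k=1$, $\theta=-\sigma$ and $y_n=x_n+\sigma\Delta_n$. Then $T_n=x_n+y_n$ and $\Phi(x_n,y_n)=(y_{n+1},x_{n+1})$.

If $0<\sigma\le1/4$, write $\sigma=\lambda(1-\lambda)$ with $0<\lambda\le1/2$, and take
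$$k=\frac{1-\lambda}{1+\lambda},\qquad \theta=\frac{\lambda}{1+\lambda},\qquad v_n=x_n+\lambda\Delta_n.$$
Then $T_n=(1+\lambda)(x_n+kv_n)$ and $v_{n+1}=x_n+(1+\lambda)\Delta_{n+1}$. Hence $\Phi(x_n,v_n)=(x_{n+1},v_{n+1})$. □

Define the sets
$$\mathcal U=\{\operatorname{Re}P\cdot\operatorname{Re}Q>0\},\qquad \mathcal M=\{\operatorname{Re}P\cdot\operatorname{Re}Q<0\}.$$
Let $g$ denote either $\Phi$, or $\Phi$ followed by the interchange.

**Lemma 2.** *Every orbit of $g$ starting in $\mathcal U$ is well defined and converges to $(1,1)$ or $(-1,-1)$.*

**Proof.** Since $g$ is odd, we may assume that both real parts are positive. Then $T\neq0$. The transform $\omega(z)=(z-1)/(z+1)$ maps the right half-plane onto the unit disc, and
$$\omega(Q_+)=\omega(P)\,\omega(kQ). \tag{8}$$
Thus $Q_+$ and $P_+$ also lie in the right half-plane. On this half-plane, the function
$$\psi(z)=\frac{|z-1|^2}{4\operatorname{Re}z}=\frac{|\omega(z)|^2}{1-|\omega(z)|^2}$$
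is convex and has compact sublevel sets. By (8), $\psi(Q_+)\le|\omega(kQ)|^2\psi(P)$. Convexity then gives
$$\max\{\psi(P_+),\psi(Q_+)\}\le\big(\theta+(1-\theta)|\omega(kQ)|^2\big)\psi(P).$$
The factor is less than $1$, so both coordinates stay in a compact subset of the half-plane. The factor is therefore bounded away from $1$ along the orbit, and both coordinates tend to $1$. □

To handle $\mathcal M$, put $r=|\operatorname{Re}P|$ and $s=|\operatorname{Re}Q|$, and define
$$K=r(1+|Q|^2)+s(1+|P|^2),\qquad \Lambda=1+|P|^2+|Q|^2,\qquad V=K^{1-\nu}\Lambda^{\nu}.$$
These functions are symmetric in $P$ and $Q$.

**Lemma 3.** *There exist $\nu\in(0,1/3)$ and $\Gamma>1$, depending only on $k$ and $\theta$, such that*
$$|J|\,V\ge\Gamma\,V_+ \tag{9}$$
*whenever $(P,Q)$ and its image both belong to $\mathcal M$. At such points $F(P)\ne0$.*

**Proof.** We may assume $\operatorname{Re}P>0>\operatorname{Re}Q$. If $\operatorname{Re}Q_+$ were positive, then $\operatorname{Re}P_+$ would be positive too. Hence $\operatorname{Re}P_+>0>\operatorname{Re}Q_+$. In particular $Q_+\ne P$, so $F(P)\neq0$. From (7) we obtain
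$$|T|^2s_+=ks(1+|P|^2)-r(1+k^2|Q|^2),\qquad r_+=\theta r-(1-\theta)s_+>0, \tag{10}$$
and
$$|T|^2(1+|Q_+|^2)=(1+|P|^2)(1+k^2|Q|^2)-4krs.$$
Since $|F(P)|^2=(1+|P|^2)^2-4r^2$, these identities give
$$r(1+|Q_+|^2)+s_+(1+|P|^2)=ks\,|F(P)|^2/|T|^2. \tag{11}$$
We also have
$$|P_+|^2=\theta|P|^2+(1-\theta)|Q_+|^2-\theta(1-\theta)|F(P)|^2/|T|^2.$$
Substituting this and the formula for $r_+$ in the definition of $K_+$, and using (11), we get
$$K_+=\theta\,\frac{|F(P)|^2}{|T|^2}\big(ks-(1-\theta)s_+\big).$$
Introduce the positive numbers
$$\chi=\frac{1+|P|^2}{|F(P)|}\ge1,\qquad \tau=\frac{r(1+|Q|^2)}{s(1+|P|^2)},\qquad \beta=\frac{s_+}{ks}.$$
Because $K_+>0$, it follows that
$$\frac{|J|K}{K_+}=\chi\,\frac{1+\tau}{1-(1-\theta)\beta}\ge\chi\big(1+\tau+(1-\theta)\beta\big). \tag{12}$$

Next we show that $\tau$ and $\beta$ cannot both be small. Divide the first relation in (10) by $ks(1+|P|^2)$. Use $|T|^2\le2|P|^2+2k^2|Q|^2$, and then the bound $\beta<\theta r/((1-\theta)ks)$ from the second relation. The result is
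$$1\le\frac{\tau}{k}+2\beta+\frac{2\beta k^2|Q|^2}{1+|P|^2}\le2\beta+\Big(\frac1k+\frac{2\theta k}{1-\theta}\Big)\tau.$$
Thus (12) yields $|J|K/K_+\ge\gamma\chi$ with a constant $\gamma=\gamma(k,\theta)>1$.

Finally, we have
$$\Lambda_+\le1+|P|^2+2|Q_+|^2,\qquad |T|^2\le2\Lambda,\qquad |TQ_+|^2\le(1+|P|^2)\Lambda.$$
Hence $|T|^2\Lambda_+\le4(1+|P|^2)\Lambda$, that is, $|J|\Lambda/\Lambda_+\ge\theta k/(4\chi)$. Combining the two estimates,
$$\frac{|J|V}{V_+}\ge\gamma^{1-\nu}\Big(\frac{\theta k}{4}\Big)^{\nu}\chi^{1-2\nu}.$$
This proves (9) for small $\nu>0$. □

**Lemma 4.** *For $0<\nu<1/3$, the function $V^{-2}$ is integrable over $\mathcal M$, and $V^{-1}$ is integrable over $\mathcal M\cap\mathbb R^2$ with respect to area.*

**Proof.** We have $V\ge K^{1-\nu}$ and
$$K=(r+s)(1+rs)+r(\operatorname{Im}Q)^2+s(\operatorname{Im}P)^2.$$
The integral of $K^{2\nu-2}$ over the two imaginary parts equals
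$$\frac{\pi}{(1-2\nu)\sqrt{rs}}\big((r+s)(1+rs)\big)^{2\nu-1}.$$
Set $r=te^{u}$ and $s=te^{-u}$, so that $dr\,ds=2t\,dt\,du$. Up to constant factors, the two integrals in the lemma are at most
$$\int_{\mathbb R}(\cosh u)^{2\nu-1}du\int_0^\infty(t+t^3)^{2\nu-1}dt
\quad\text{and}\quad
\int_{\mathbb R}(\cosh u)^{\nu-1}du\int_0^\infty t\,(t+t^3)^{\nu-1}dt.$$
Both are finite for $0<\nu<1/3$. □

## 3. Global Convergence

We use the following conditions.

$(C_1)$ $a+b+d+p=2$ and $c+q=0$.

$(C_2)$ $-1/4\le b+p\le1$, that is, $-1\le\sigma\le1/4$.

**Theorem 1.** *Suppose that $(C_1)$ and $(C_2)$ hold. Then method (2) has the Cayley property. If the zeros of the polynomial (3) are real, the method is also well defined and converges to a zero for almost every $(x_{-1},x_0)\in\mathbb R^2$.*

**Proof.** It suffices to consider (5) for $F(x)=x^2-1$. If $\sigma=0$, then $\omega(x_{n+1})=\omega(x_n)^2$, and the method converges whenever $\operatorname{Re}x_0\neq0$.

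If $\sigma\ne0$, the determinant (6) is nonzero almost everywhere. Preimages of null sets are therefore null, in both $\mathbb C^2$ and $\mathbb R^2$. In particular, almost every orbit is well defined and avoids $\pm1$.

If $\sigma=-1$, the numbers $\ell_n=\log|\omega(x_n)|$ satisfy $\ell_{n+1}=\ell_n+\ell_{n-1}$. They tend to $+\infty$ or $-\infty$ unless $\frac{1+\sqrt5}{2}\ell_0+\ell_{-1}=0$. This equation defines a null set.

For the remaining values of $\sigma$, use the map $g$ from Lemma 1. Let $\mathcal M_n$ be the open set of points $z$ such that $z,g(z),\ldots,g^n(z)$ are defined and lie in $\mathcal M$. Let $\mu$ be the measure on $\mathcal M$ with density $V^{-2}$. It is finite by Lemma 4.

For $n\geq1$, the map $g$ is injective on $\mathcal M_n$ and sends it into $\mathcal M_{n-1}$. A change of variables and Lemma 3 give
$$\mu(\mathcal M_{n-1})\ge\int_{\mathcal M_n}\frac{|J|^2}{V_+^2}\ge\Gamma^2\mu(\mathcal M_n).$$
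Consequently,
$$\mu(\mathcal M_n)\le\Gamma^{-2n}\mu(\mathcal M). \tag{13}$$
The density is positive, so $\bigcap_n\mathcal M_n$ is Lebesgue null. The orbits that meet $\{\operatorname{Re}P\cdot\operatorname{Re}Q=0\}$ also start in a null set. Almost every orbit therefore enters $\mathcal U$, and converges by Lemma 2.

In $\mathbb R^2$ the same argument applies with the density $V^{-1}$ and the factor $|J|$. □

**Remark 1.** (a) Theorem 1 covers all the Secant-like methods of [9], for which $T_n=[\lambda x_n+(1-\lambda)x_{n-1},x_n;F]$ with $0\le\lambda\le1$. It also covers the extrapolating choices $1<\lambda\le5/4$.

(b) For the values of $\sigma$ in Lemma 1, membership in $\mathcal U$ is a sign test that guarantees convergence. Since $V$ is bounded on bounded sets, (13) shows that, in any bounded set, the volume of the starting pairs that have not passed this test after $n$ steps decays geometrically.

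## 4. Non-Convergence

By an *attracting cycle* we mean a nonconstant periodic orbit whose two multipliers have modulus less than $1$. Such a cycle attracts an open subset of $\mathbb C^2$, so it excludes the Cayley property. It also persists under small changes of the parameters.

**Proposition 1.** *If $(C_1)$ fails, then method (2) does not have the Cayley property.*

**Proof.** Suppose first that $\kappa=c+q\ne0$, and take $F(x)=x^2-1$. If $|\kappa\Delta_n|<2$, then (4) gives $T_n=\kappa x_n^2+O(|x_n|)$ for large $|x_n|$. Hence $|\kappa\Delta_{n+1}+1|<1/2$. For large $R$, the open set $\{\operatorname{Re}(\kappa x_n)<-R,\ |\kappa\Delta_n|<2\}$ is thus invariant, and its orbits tend to infinity.

Now let $\kappa=0$. Put $A=a+d$, $B=b+p$, $S=A+B\ne2$ and $E=A-B$. After translation by $m$, we have $F(x)=x^2-D$ and $T_n=Ax_n+Bx_{n-1}+C$, where $C=(S-2)m$ can be chosen freely. The points $s-h$ and $s+h$ form a cycle if $h\ne0$, $s\ne\pm Eh$ and
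$$C=(1-S)s,\qquad D=s^2+(1-2E)h^2. \tag{14}$$
At $(x_{n-1},x_n)=(s+h,s-h)$,
$$\frac{\partial x_{n+1}}{\partial x_n}=-\frac{s+(E+2A-2)h}{s-Eh},\qquad \frac{\partial x_{n+1}}{\partial x_{n-1}}=-\frac{2Bh}{s-Eh}.$$
Take $h=1$ and $|s|$ large, and define $C$ and $D\neq0$ by (14). The multipliers satisfy
$$\mu_1\mu_2=-\frac{4B^2}{s^2-E^2},\qquad (1-\mu_1)(1-\mu_2)=\frac{4(S-1)(2E-1)}{s^2-E^2}.$$
They can be labeled so that $\mu_1\to0$ and $\mu_2\to1$ as $s\to\infty$. If $(S-1)(2E-1)\ne0$, choose $s^2$ real, large in modulus, and of the same sign as this number. Then $|\mu_2|<1$, and the cycle is attracting.

If $(S-1)(2E-1)=0$, then (14), with $C$ and $D$ fixed, defines a smooth complex curve of fixed points of the second iterate. Choose local coordinates $(u,v)$ in which this curve is $v=0$. Since $\mu_1$ is small, the second iterate changes $u$ by $O(|v|)$ and at least halves $|v|$. All sufficiently close orbits therefore stay near the cycle and do not converge. □

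From now on we assume $(C_1)$ and study real orbits of (5) for $F(x)=x^2+1$. A real attracting cycle is also attracting in $\mathbb C^2$. An affine change of variable then gives one for every polynomial (3).

**Lemma 5.** *Let $\sigma>1/4$. If a real orbit satisfies $x_{j+N}=x_j$ for all $j$, or $x_{j+N}=-x_j$ for all $j$, then $0<J_0J_1\cdots J_{N-1}<1$.*

**Proof.** Put $W_j=1+x_j^2+x_j\Delta_j+\sigma\Delta_j^2\ge1$. Using $\Delta_{j+1}=-F(x_j)/T_j$ and $T_j=2x_j+\sigma\Delta_j$, we find
$$W_{j+1}=\frac{F(x_j)}{T_j^2}\big(T_j^2-3x_jT_j+(2+\sigma)F(x_j)\big)=J_j\Big(W_j+\frac2\sigma\Big).$$
Since $W_N=W_0$, the product of the $J_j$ equals $\prod_j W_j/(W_j+2/\sigma)$. □

**Theorem 2.** *Suppose that $(C_1)$ holds. For $\sigma$ in an open dense subset of $(1/4,\infty)$, method (2) has an attracting cycle for every polynomial (3). For $\sigma$ in a dense $G_\delta$ subset of $(1/4,\infty)$, it has infinitely many.*

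**Proof.** Use the coordinates $z=1+\sigma\Delta_n/x_n$ and $w=-1/x_n^2$. They determine $(x_{n-1},x_n)$ up to a common sign. In these coordinates, (5) becomes
$$R(z,w)=\left(1-\sigma\frac{1-w}{z+w},\ w\,\frac{(z+1)^2}{(z+w)^2}\right).$$
We construct cycles near the invariant line $w=0$.

*Step 1: the invariant line.* Write $\sigma=1/(4\cos^2\vartheta)$ with $0<\vartheta<\pi/2$, and put $\xi=e^{i\vartheta}/(2\cos\vartheta)$ and $\zeta=e^{2i\vartheta}$. On $w=0$ we have
$$z_{j+1}=1-\frac{\sigma}{z_j},\qquad z_{j+1}-\xi=\frac{\bar\xi\,(z_j-\xi)}{z_j}. \tag{15}$$
Hence each step multiplies $Z=(z-\xi)/(z-\bar\xi)$ by $\zeta^{-1}$.

Fix a prime $N\ge5$ and an integer $1\le l<N/2$. Let $\sigma_0$ correspond to $\vartheta=\pi l/N$. At $\sigma=\sigma_0$, the $N$th iterate of (15) is the identity, and $z_0\cdots z_{N-1}=\bar\xi^N=\pm\sigma_0^{N/2}$. Consider
$$\Pi(z_0)=\prod_{j=0}^{N-1}\frac{1+z_j}{z_j}=\bar\xi^{-N}\prod_{j=0}^{N-1}(1+z_j).$$
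As a rational function of $Z$, it is invariant under $Z\mapsto\zeta Z$. Its only possible poles are simple and lie at $Z^N=1$. Its values at $Z=0$ and $Z=\infty$ are $\chi=(2+\zeta^{-1})^N$ and $\bar\chi$. Therefore
$$\Pi=\frac{\chi-\bar\chi Z^N}{1-Z^N}=\operatorname{Re}\chi-\operatorname{Im}\chi\,\cot\frac{N\phi}{2}\qquad\text{for } Z=e^{i\phi}. \tag{16}$$

The number $\chi$ is not real. Otherwise $2+\zeta^{-1}=2\zeta^j+\zeta^{j+1}$ for some $j$. Any four distinct $N$th roots of unity are linearly independent over $\mathbb Q$. This would force $\zeta^j=1$ and $\zeta^2=1$, which is false.

For real $z$, the derivative $d\phi/dz$ has a fixed nonzero sign. By (16), $\Pi$ takes both values $1$ and $-1$ at real points, and its derivative has the same nonzero sign at all of them. We can thus choose a real $z_*$ with
$$\Pi(z_*)^2=1,\qquad (\Pi^2)'(z_*)>0.$$
The orbit of $z_*$ avoids $\infty$ and $0$ because $Z^N\ne1$. It avoids $-1$ because $\Pi(z_*)\ne0$.

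*Step 2: derivatives of the return map.* Near $(z,w,\sigma)=(z_*,0,\sigma_0)$, write
$$R^N(z,w)=\big(z+U(z,w,\sigma),\ wM(z,w,\sigma)\big)$$
with real analytic $U$ and $M$. Since $U(z,0,\sigma_0)=0$ and $M(z,0,\sigma_0)=\Pi(z)^2$, at the base point we have
$$U=U_z=0,\qquad M=1,\qquad M_z>0.$$
On $w=0$, the identity $Z(z+U)=e^{-2iN\vartheta}Z(z)$ holds for all nearby $\sigma$. Differentiating it in $\sigma$ shows that $U_\sigma\ne0$.

We claim that $U_w>0$. Along the orbit of $z_*$, put $h_j=1+z_j$ and $X_j=\prod_{i<j}(h_i/\sqrt{\sigma_0})$. The sequence $X_j^2$ is $N$-periodic because $\Pi(z_*)^2=1$. The chain rule and $\prod_i z_i^2=\sigma_0^N$ give
$$U_w=\sum_{j=0}^{N-1}\Big(\prod_{j<i<N}\frac{\sigma_0}{z_i^2}\Big)\frac{\sigma_0h_j}{z_j^2}\Big(\prod_{0\le i<j}\frac{h_i^2}{z_i^2}\Big)=\sum_{j=0}^{N-1}h_jX_j^2.$$
By (15), $h_jh_{j+1}=2h_j+h_{j+1}-2-\sigma_0$. Multiply this by $h_jX_j^2$ and sum over a period. With the Cauchy–Schwarz inequality, we obtain
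$$2(1+\sigma_0)U_w=\sigma_0\sum_j\big(2X_j^2+X_jX_{j+2}\big)\ge\sigma_0\sum_jX_j^2>0.$$

*Step 3: the cycles.* Since $U_z=0$ and $U_\sigma M_z\ne0$, the implicit function theorem solves $U=0$, $M=1$ for $(z,\sigma)$ as functions of small $w$. At the resulting fixed points of $R^N$ we have $U_z=O(w)$. Hence
$$\det(I-DR^N)=w(U_zM_w-U_wM_z)>0$$
for small $w<0$. These fixed points come from real orbits with $x_{j+N}=\pm x_j$, so $0<\det DR^N<1$ by Lemma 5. The trace is close to $2$. Thus
$$0<\operatorname{tr}DR^N<1+\det DR^N<2,$$
and both eigenvalues lie in the open unit disc. The corresponding cycle of (5) is attracting. Its minimal period is at least $N$, since $z_0,\ldots,z_{N-1}$ are distinct.

For any $N_0$, the values $\sigma_0$ with prime $N\ge N_0$ are dense in $(1/4,\infty)$. The parameters having an attracting cycle of minimal period at least $N_0$ therefore form an open dense set. As in Newhouse's argument [12], Baire's theorem applied to the intersection over $N_0$ gives the last assertion. □

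At the other end of the interval we perturb periodic orbits of the Secant method. Their description by Fibonacci sequences modulo $\pi$ is known [4].

**Theorem 3.** *Suppose that $(C_1)$ holds. Every interval $(-1-\varepsilon_0,-1)$ with $\varepsilon_0>0$ contains an open interval of values of $\sigma$ for which method (2) has an attracting cycle for every polynomial (3).*

**Proof.** Put $\sigma=-1-\varepsilon$ and $x_j=\cot u_j$. Then $x_{j+1}=(x_jy_j-1)/(x_j+y_j)$, where $y_j=x_{j-1}-\varepsilon\Delta_j$. The addition formula for the cotangent turns this into
$$u_{j+1}\equiv u_j+u_{j-1}+\Psi(u_{j-1},u_j)\pmod\pi, \tag{17}$$
where
$$\Psi(u,v)=\arctan\frac{\rho\sin u}{1-\rho\cos u},\qquad \rho=\varepsilon(\sin u\cot v-\cos u).$$
We use this only for small $\rho$, when $\Psi=\rho\sin u+O(\rho^2)$. A solution of (17) that is periodic modulo $\pi$ and avoids $\pi\mathbb Z$ gives a cycle of (5).

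*Step 1: a Secant cycle with one large entry.* Let $\varphi=(1+\sqrt5)/2$, $\bar\varphi=-1/\varphi$ and $L_j=\varphi^j+\bar\varphi^j$. Modulo $5$, the Lucas numbers $L_j$ repeat $2,1,3,4$. Let $N=4l+2$ be large. All constants below are independent of $N$. Define
$$\alpha_j=\frac{L_j}{5}+\frac{2(\varphi^{j-N}-\bar\varphi^j)}{5(1-\varphi^{-N})}\quad(j\in\mathbb Z),\qquad
\gamma_j=-\frac{\bar\varphi^j+\varphi^{j-N}}{\sqrt5\,(1-\varphi^{-N})}\quad(0\le j\le N),$$
and extend $\gamma$ periodically. Write $(\mathcal Lf)_j=f_{j+1}-f_j-f_{j-1}$. Direct substitution gives
$$\mathcal L\alpha=0,\qquad \alpha_0=0,\qquad \alpha_{j+N}-\alpha_j=\frac{L_{j+N}+L_j}{5}\in\mathbb Z.$$
Also, $(\mathcal L\gamma)_j$ equals $1$ if $N$ divides $j$, and $0$ otherwise. On $N$-periodic sequences, $\mathcal L^{-1}$ is therefore convolution with $\gamma$. It is uniformly bounded in the maximum norm.

The sequence $\bar u_j=\pi(\alpha_j+\gamma_{j+2l})$ is $N$-periodic modulo $\pi$ and solves (17) with $\varepsilon=0$. Put $\delta=\bar u_0=\pi\gamma_{2l}$. Then $\delta<0$, and as $N\to\infty$,
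$$N\delta\to0,\qquad \gamma_0\to-1/\sqrt5,\qquad \bar u_{-1}\to\pi/\sqrt5\in(0,\pi/2). \tag{18}$$

The numbers $\bar u_1,\ldots,\bar u_{N-1}$ stay uniformly away from $\pi\mathbb Z$. To see this, take any sequence of pairs $(N,j)$ with $N\to\infty$ and $1\le j<N$. Pass to a subsequence along which $j$ is constant modulo $4$, and either one of $j$, $N-j$, $j-2l-2$ is constant or all three tend to infinity in modulus. Then $\bar u_j/\pi$ tends, modulo $1$, to $i/5+\tau$ with $i\in\{1,2,3,4\}$. Here $\tau$ is $0$, or $\pm2\varphi^{-n}/5$ with $n\ge1$, or $\pm\varphi^{-n}/\sqrt5$ with $n\ge0$. The nonzero values of $\tau$ are irrational, so the limit is never an integer.

*Step 2: a family of perturbed cycles.* For $t\in[1/4,3/4]$, we seek a solution of (17) in the form
$$u_j=\bar u_j+\delta f_j,\qquad f_0=t-1,\qquad \varepsilon=\frac{\eta\,t\,\delta^2}{\sin^2\bar u_{-1}}.$$
The unknowns are an $N$-periodic sequence $f$ and a number $\eta$. Note that $u_0=t\delta$. For bounded $(f,\eta)$, Step 1 and the formula for $\Psi$ give
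$$\Psi(u_{-1},t\delta)=\eta\delta+O(\delta^2),\qquad \Psi(u_{j-1},u_j)=O(\delta^2)\quad(1\le j<N).$$
The first derivatives of the remainders in $(f,\eta)$ are also $O(\delta^2)$. After applying $\mathcal L^{-1}$, it suffices to solve
$$f=\eta\gamma+\delta\mathcal R(f,\eta,t),\qquad \eta\gamma_0+\delta\mathcal R_0(f,\eta,t)=t-1,$$
where $\mathcal R$ is uniformly bounded and uniformly Lipschitz in $(f,\eta)$ on bounded sets.

Without the terms containing $\mathcal R$, this is a linear system with a uniformly bounded inverse. For large $N$, the contraction principle gives a solution that is continuous in $t$. By (18), $\eta=\sqrt5(1-t)+o(1)$ uniformly in $t$. In particular, $\varepsilon>0$ and $\varepsilon\to0$ as $N\to\infty$.

*Step 3: the multipliers.* The derivative of the step $(u_j,u_{j-1})\mapsto(u_{j+1},u_j)$ is
$$A_j=\begin{pmatrix}1+\Psi_v&1+\Psi_u\\1&0\end{pmatrix}.$$
For $1\le j<N$, we have $A_j=A+O(\delta^2)$ with $A=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. For $j=0$,
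$$\Psi_v=-\eta/t+O(\delta),\qquad \Psi_u=2\eta\delta\cot\bar u_{-1}+O(\delta^2).$$
Let $Y=A_{N-1}\cdots A_1A_0$. Since $\delta<0$, it follows from (18) that
$$|\det Y|=1+2\eta\delta\cot\bar u_{-1}+O(N\delta^2)<1$$
for all $t\in[1/4,3/4]$ when $N$ is large.

The matrix $A/\varphi$ has spectral norm $1$, and $N\delta^2\to0$. Hence $\varphi^{1-N}A_{N-1}\cdots A_1$ tends to the orthogonal projection onto the line through $(\varphi,1)$. The upper left entry of this projection is $\varphi/\sqrt5$. Consequently,
$$\varphi^{-N}\operatorname{tr}Y=1-\frac{\eta}{\sqrt5\,t}+o(1)=2-\frac1t+o(1).$$
The trace is negative at $t=1/4$ and positive at $t=3/4$, so it vanishes at some $t$. There both multipliers have modulus $\sqrt{|\det Y|}<1$. The orbit is nonconstant because $x^2+1$ has no real zero. This attracting cycle persists on an open interval of values of $\sigma$. □

**Remark 2.** Failure does not require a node outside the segment $[x_{n-1},x_n]$. Theorem 3 applies to $T_n=[x_{n-1},(1-\varepsilon)x_n+\varepsilon x_{n-1};F]$ for suitable arbitrarily small $\varepsilon>0$.

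## 5. Numerical Examples

The examples use $T_n=[x_n+\sigma\Delta_n,x_n;F]$. They are not needed for the proofs.

First, let $\sigma=1/4$, $F(x)=x^2-1$, $x_{-1}=10$ and $x_0=2$. In Lemma 1 we have $k=\theta=1/3$ and $v_n=x_n+\Delta_n/2$. Table 1 shows that the orbit enters $\mathcal U$ at $n=2$. At the first step, $J=3/16$, $K=20$ and $K_+=27/32$. Thus $|J|K/K_+=40/9$, in agreement with (12), where $\chi=5/3$, $\tau=1$ and $\beta=3/8$.

**Table 1.** Convergence for $\sigma=1/4$.

| $n$ | $x_n$ | $v_n$ | Region |
|---|---|---|---|
| 0 | 2.0000 | −2.0000 | $\mathcal M$ |
| 1 | 0.5000 | −0.2500 | $\mathcal M$ |
| 2 | 1.7000 | 2.3000 | $\mathcal U$ |
| 3 | 1.1892 | 0.9338 | $\mathcal U$ |
| 4 | 1.0052 | 0.9132 | $\mathcal U$ |
| 5 | 0.9999 | 0.9973 | $\mathcal U$ |

Next, let $\sigma=0.9$ and $F(x)=x^2+1$. Table 2 gives rounded values for a cycle of period six, with $x_{j+3}=-x_j$. The derivative of three consecutive steps has trace about $0.75$ and determinant about $0.73$. Its eigenvalues have modulus about $0.85$, so the cycle attracts nearby complex starting pairs.

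**Table 2.** An attracting cycle for $\sigma=0.9$.

| $j$ | $x_j$ | $T_j$ | $\partial x_{j+1}/\partial x_j$ | $\partial x_{j+1}/\partial x_{j-1}$ |
|---|---|---|---|---|
| 0 | 8.0722 | 25.064 | 0.6613 | −0.0948 |
| 1 | 5.4325 | 8.489 | 0.9479 | −0.3810 |
| 2 | 1.8383 | 0.442 | 57.72 | −20.18 |

## 6. Conclusions

Within the class (2), the Cayley property requires $a+b+d+p=2$ and $c+q=0$. Under these equalities it holds for $-1/4\le b+p\le1$, and it holds on no larger interval. The proof replaces the closed formulas of the Newton and Secant cases by an expanding finite measure.

Two questions remain open. One is whether any member with $b+p\notin[-1/4,1]$ has the Cayley property. The other is whether attracting cycles occur for a dense set of values $b+p>1$, as they do for $b+p<-1/4$.
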